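\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathcal{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\N}{\mathrm{N}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{center}
\Large{\textbf{Asymptotically exact credible sets for the mode and maximum under black-box sequential designs}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study uncertainty quantification for the mode and maximum of a smooth regression function when an optimization algorithm chooses the design points. Fixed-design methods can fail here, and the known remedies either lose precision or depend on the analysis of a particular algorithm. We show that both drawbacks are removed by a small random shift of the origin, drawn once and concealed from the algorithm. For every algorithm and stopping rule whose design concentrates suitably near the mode, a simple posterior distribution merges in total variation with the frequentist conditional law of the shifted mode and maximum. All its credible sets then have asymptotically exact coverage, without inflation, uniformly over H\"older balls, and conditionally on everything the algorithm has seen. The design need not have a limit, and any rate slower than the sequential minimax rate is possible. For optimizers converging at nearly the rate $n^{-1/4}$, the convergence rate is the only property needed; if they attain that rate, no auxiliary observations are needed either. Without the shift, we exhibit an optimizer after which every honest confidence set must be wider by a factor of order $\sqrt{\log n}$.
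\end{abstract}

\section{Introduction}
Suppose that an unknown smooth function $f$ of $d$ variables can be measured at locations of our choice, giving
\begin{equation}\label{eq:model}
Y_t=f(X_t)+\eps_t,\qquad t=1,2,\dotsc,
\end{equation}
with independent $\N(0,\sigma^2)$ errors. After at most $n$ measurements we want to report the mode $\mu$ of $f$ and the maximum $M=f(\mu)$, together with a reliable statement of their uncertainty.

The attainable rates are well understood. If $f$ has smoothness $\alpha>2$ and the design is fixed in advance, they are $n^{-(\alpha-1)/(2\alpha+d)}$ for $\mu$ and $n^{-\alpha/(2\alpha+d)}$ for $M$; see Akhavan, Gogolashvili and Tsybakov \cite{agt}. Sequential designs improve them to $n^{-(\alpha-1)/(2\alpha)}$ (Chen \cite{chen}, Polyak and Tsybakov \cite{pt}) and $n^{-1/2}$. Belitser, Ghosal and van Zanten \cite{bgz} reached the sequential rates in finitely many stages, and Yoo and Ghosal \cite{yg} did so with a two-stage Bayesian procedure.

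Much less is known about uncertainty. In \cite{yg}, coverage is proved for single-stage credible sets after inflation by a large constant. The second stage comes with a contraction rate only, and the effect of choosing its design from the data is left open. In applications the dependence on the data is usually much stronger. The points are produced one at a time by stochastic approximation, a simplex search or Bayesian optimization, often with tuning along the way, and the experiment ends when the results look settled.

Least squares estimators are asymptotically normal under such designs if the information matrix is \emph{stable}, that is, equivalent to a deterministic sequence (Lai and Wei \cite{lw}). Stability has to be checked for each algorithm. Fan, Tan and Wei \cite{ftw} obtained normality in this way for an upper confidence bound rule in a linear model. Han \cite{han} showed that stability and normality both fail for Thompson sampling among tied arms. Methods that cover many algorithms give up precision. Self-normalized confidence sets \cite{aps} are wider by a factor of order $\sqrt{\log n}$, and Khamaru et al.\ \cite{kdlmw} proved that a logarithmic loss cannot be avoided in general adaptive linear regression. For the optimum itself, Tuo and Wang \cite{tw} gave regions that are valid after any algorithm, but they assume that $f$ is drawn from the prior and are based on conservative inequalities.

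In this paper we show that, for the mode and maximum, the algorithm can be treated as a black box with no loss of precision. We draw a small random vector $(U,U_0)$ and keep it from the optimizer. When the optimizer asks for a measurement at $x$, we measure at $x+U$ and return the response minus $U_0$. The inference is computed from the optimizer's record and shifted back at the end. The optimizer's task is unchanged, since it now faces a translate of $f$. On the other hand, near a nondegenerate peak a translation acts as the addition of an affine function, and the affine part of $f$ is what determines $(\mu,M)$. The randomization therefore covers precisely the directions that matter.

Our main result, Theorem \ref{th:main}, states that a simple posterior distribution merges with the frequentist conditional law of the shifted mode and maximum. Its hypotheses are size conditions on the realized design. They do not involve the rule that generated it, and they require neither stability nor a limit law. Exact asymptotic coverage follows at any rate slower than the sequential minimax rate (Corollary \ref{cor:fast}), and it transfers to fully nonparametric posteriors at functions typical of the prior (Corollary \ref{cor:prior}). In Theorem \ref{th:opt} we show that an efficient optimizer meets the conditions automatically, because it cannot converge without collecting the necessary information. Theorem \ref{th:lower} shows that all this fails without the offset, for every method of inference. We know of no earlier result giving exact coverage for the mode and maximum, at the fixed-design width, uniformly over both a nonparametric class and a general class of algorithms.

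Several ingredients are classical. The agreement of posterior and conditional probabilities in a location family is due to Fisher \cite{fisher} and Pitman \cite{pitman}. Woodroofe \cite{woodroofe} showed that fixed-design approximations hold in sequentially designed linear models after averaging over the parameter; the offset turns an average of this kind into a probability at one fixed function. Location-invariant allocation among finitely many treatments was exploited by Robbins and Siegmund \cite{rs} and Chen and Andrews \cite{ca}. Hidden offsets are used for blind analysis in physics \cite{kr}, and randomized responses are used in selective inference \cite{tt}.

Section \ref{sec:notation} fixes notation, and Section \ref{sec:prior} describes the sampling scheme and the posterior. General designs are treated in Section \ref{sec:main}, efficient optimizers in Section \ref{sec:opt}, and the lower bound in Section \ref{sec:lower}. Section \ref{sec:conclude} discusses limitations. The proofs are in Section \ref{sec:proof}, and auxiliary lemmas are in Section \ref{sec:appendix}.

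\section{Notations and assumptions}\label{sec:notation}
We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm, $\langle\cdot,\cdot\rangle$ for the inner product, and $\|\cdot\|_{\TV}$ for the total variation distance. Let $\ell$ be the largest integer below $\alpha$. The H\"older norm $\|f\|_\alpha$ is the sum of the supremum norms of the derivatives of order at most $\ell$ and the $(\alpha-\ell)$-H\"older seminorms of those of order $\ell$.

Fix $\alpha>2$, $K>4$ and $\sigma_0>0$, and put $\beta=\min(\alpha-2,1)$. The true distribution $P_0$ satisfies the following.
\begin{enumerate}
\item Model \eqref{eq:model} holds with $f=f_0$ and i.i.d.\ $\N(0,\sigma_0^2)$ errors.
\item $f_0$ is defined on $\mathbb{R}^d$ and $\|f_0\|_\alpha\le K$.
\item There is $\mu_0\in[2/K,1-2/K]^d$ such that, with $M_0=f_0(\mu_0)$,
\[
M_0-f_0(x)\ge\|x-\mu_0\|^2/K\qquad\text{for all }x\in[-1/K,1+1/K]^d .
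\]
\end{enumerate}
Assumption 3 says that the peak is interior, well separated and nondegenerate. We call
\[
q(z)=f_0(\mu_0+z)-M_0
\]
the \emph{shape} of $f_0$ and put $H=-\nabla^2q(0)$. The eigenvalues of $H$ are bounded away from zero and infinity.

Only $d,\alpha,K$ and $\sigma_0$ are fixed as $n\to\infty$. The function $f_0$, the optimizer and all tuning parameters may depend on $n$. Hence every conclusion is uniform over any family of functions and optimizers on which the hypotheses hold uniformly. The symbols $O_P$ and $o_P$ refer to $P_0$ unless stated otherwise, and $C$ denotes a constant that may change from line to line.

\section{Hidden offset, prior and posterior}\label{sec:prior}
The optimizer starts with a $\sigma$-field $\R_0$ containing its random seeds and any first stage data. It may even know $f_0$. Let $0<\kappa\le1/K$, and let $(U,U_0)$ be uniform on $[-\kappa,\kappa]^d\times[-\kappa,\kappa]$. The offset, the errors and $\R_0$ are independent.

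At time $t$ the optimizer proposes an $\R_{t-1}$-measurable point $x_t\in[0,1]^d$. We set
\[
X_t=x_t+U,\qquad y_t=Y_t-U_0,\qquad \R_t=\R_{t-1}\vee\sigma(y_t).
\]
Sampling ends at a stopping time $N$ of this filtration with $1\le N\le n$. We call $\R=\R_N$ the \emph{record}. In the optimizer's coordinates the mode and maximum are
\[
\vartheta_0=(\nu_0,m_0)=(\mu_0-U,\ M_0-U_0),
\]
and $y_t=m_0+q(x_t-\nu_0)+\eps_t$.

Although $f_0$ is fixed, $\vartheta_0$ is random, being uniform on $\Theta=(\mu_0,M_0)+[-\kappa,\kappa]^{d+1}$. The proposals and the decision to stop are functions of the earlier record. By Bayes' formula, the frequentist conditional law $Q=P_0(\vartheta_0\in\cdot\mid\R)$ therefore has density proportional to
\begin{equation}\label{eq:oracle}
\mathbf 1_\Theta(\nu,m)\exp\Big\{-\frac1{2\sigma_0^2}\sum_{t=1}^N\big(y_t-m-q(x_t-\nu)\big)^2\Big\}.
\end{equation}
This law involves the unknown $q$, $\sigma_0$ and $\Theta$.

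Let $\tilde\sigma>0$ be an $\R$-measurable estimator of $\sigma_0$. Let $\tilde q$ be an $\R$-measurable polynomial of degree less than $\alpha$, with no constant or linear terms. We measure its accuracy by a deterministic sequence $\eta\to0$ such that
\begin{equation}\label{eq:shape}
\sup_{0<\|z\|\le2\sqrt d}\ \frac{|\tilde q(z)-q(z)|}{\eta\|z\|^2+\|z\|^\alpha}=O_P(1).
\end{equation}
Write $\bar x=N^{-1}\sum_{t\le N}x_t$, and use a bar in the same way for other averages. Choose a radius $0<\rho\le1$ and put a flat prior on
\[
\mathcal B=\{(\nu,m):\|\nu-\bar x\|\le\rho,\ m\in\mathbb R\}.
\]
With the plug-in shape and variance, the posterior $\Pi(\cdot\mid\R)$ has density proportional to
\begin{equation}\label{eq:post}
\mathbf 1_{\mathcal B}(\nu,m)\exp\Big\{-\frac1{2\tilde\sigma^2}\sum_{t=1}^N\big(y_t-m-\tilde q(x_t-\nu)\big)^2\Big\}.
\end{equation}
A credible set $\mathcal C$ is computed from the record, and $\mathcal C+(U,U_0)$ is reported for $(\mu,M)$. The shifted posterior is simply \eqref{eq:post} evaluated on the data $(X_t,Y_t)$.

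Define
\[
S=\sum_{t=1}^N(x_t-\bar x)(x_t-\bar x)^T,\qquad\lambda=\lambda_{\min}(S).
\]
The posterior is explicit when $\tilde q(z)=-z^T\tilde Hz/2$. Regress $y_t+(x_t-\bar x)^T\tilde H(x_t-\bar x)/2$ on $(1,x_t-\bar x)$. Draw $(a,b)$ from the normal law centred at the least squares estimate with covariance $\tilde\sigma^2\,\mathrm{diag}(N^{-1},S^{-1})$. Up to the restriction to $\mathcal B$, a posterior draw is then
\[
\nu=\bar x+\tilde H^{-1}b,\qquad m=a+b^T\tilde H^{-1}b/2 .
\]

\begin{remark}\label{rem:free}
The regret $M_0-f_0(X_t)$ equals the optimizer's regret on the translate of $f_0$ that it faces. Any guarantee that is uniform over small translates is thus preserved. This would not be so if we concealed a random linear trend in the responses, because the optimizer would then converge to the wrong point.
\end{remark}

\begin{remark}\label{rem:equiv}
Many optimizers commute with translations of the input and ignore constants added to the response. Examples are the Kiefer--Wolfowitz recursion \cite{kw} and the Nelder--Mead search. Starting such a method at a point drawn uniformly from a cube of side $2\kappa$ gives the same law for $(X_t,Y_t)$ as starting it at the centre under the hidden offset. For these methods a random start is all that is needed.
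\end{remark}

\section{Main results for general sequential designs}\label{sec:main}
\subsection{Credible regions for mode and maximum}
Put $\zeta_t=\|X_t-\mu_0\|+\lambda^{-1/2}$ and
\[
\omega_n^2=\frac1\lambda\sum_{t=1}^N\zeta_t^2(\zeta_t+\rho)^{2\beta},\qquad
b_n=\frac1{\sqrt\lambda}\sum_{t=1}^N\big(\eta\zeta_t^3+\zeta_t^{\alpha+1}\big).
\]
We use three conditions.
\begin{itemize}
\item[(C1)] $\omega_n=o_P((\log n)^{-2})$ and $\|\bar X-\mu_0\|=o_P(\rho)$.
\item[(C2)] $\sqrt{(\log n)/\lambda}=o_P(\min(\kappa,\rho))$.
\item[(C3)] Relation \eqref{eq:shape} holds, $b_n=o_P(1)$ and $\tilde\sigma=\sigma_0+o_P(1)$.
\end{itemize}
Condition (C1) says that the information comes from points near the peak. Condition (C2) says that the offset and the prior are wider than the final estimation error. Condition (C3) makes the bias negligible. For a well-conditioned design of radius $\delta$ with $n^{-1/4}\le\delta\ll\rho$ and $N=n$, we have $\lambda\asymp n\delta^2$, $\omega_n\asymp\rho^\beta$ and $b_n\asymp\sqrt n(\eta\delta^2+\delta^\alpha)$.

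\begin{theorem}\label{th:main}
Let Assumptions 1--3 hold, and let any optimizer and stopping rule be used under the hidden offset.
\begin{itemize}
\item[\rm(i)] Under {\rm(C1)} and {\rm(C2)},
\[
Z:=\frac1{\sigma_0}\Big(N^{-1/2}\sum_{t=1}^N\eps_t,\ \ S^{-1/2}\sum_{t=1}^N(X_t-\bar X)\eps_t\Big)
\]
converges in distribution to $\N_{d+1}(0,I)$. Moreover, the $\nu$-marginal of $Q$ is within $o_P(1)$ in total variation of a normal law with covariance $\sigma_0^2(HSH)^{-1}$.
\item[\rm(ii)] Under {\rm(C1)--(C3)},
\[
\E_0\big\|\Pi(\cdot\mid\R)-Q\big\|_{\TV}\to0 .
\]
Consequently, for every $\R$-measurable region $\mathcal C$ with $\Pi(\mathcal C\mid\R)=1-\gamma$,
\[
P_0\big\{(\mu_0,M_0)\in\mathcal C+(U,U_0)\ \big|\ \R\big\}\to1-\gamma
\]
in probability, and the unconditional coverage also tends to $1-\gamma$.
\end{itemize}
\end{theorem}

The theorem covers ellipsoids and cubes for $\mu$, one-sided and two-sided intervals for $M$, and joint regions. It does not require the posterior of $M$ to be close to normal. Since coverage is conditional on the record, it survives any selection based on the record that has probability bounded away from zero. Finally, $Q$ is the conditional law computed with the true shape. Hence neither the unknown shape nor the adaptivity of the design widens the posterior to first order.

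\subsection{Accelerated rates and nonparametric priors}
The following corollary applies to a second stage that samples in a small region around the mode. The points may be placed in that region by any rule, fully sequential or not.

\begin{corollary}\label{cor:fast}
Let $n^{-1/4}\le\delta_n\ll n^{-1/(2\alpha)}$, $\rho=n^{-1/(4\alpha)}$ and $\kappa\gg\sqrt{\log n}/(\sqrt n\delta_n)$. There is a first stage with $o(n)$ observations that yields $\tilde q$ and $\tilde\sigma$ with the following property. For every optimizer and stopping rule such that
\[
\max_{t\le N}\|X_t-\mu_0\|=O_P(\delta_n),\qquad n\delta_n^2/\lambda=O_P(1),
\]
the conclusions of Theorem \ref{th:main} hold. The posterior contracts at the rate $(\sqrt n\delta_n)^{-1}$ for $\mu$ and $n^{-1/2}$ for $M$.
\end{corollary}

By the choice of $\delta_n$, the rate for $\mu$ can be brought within an arbitrarily slowly diverging factor of the sequential minimax rate $n^{-(\alpha-1)/(2\alpha)}$.

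Theorem \ref{th:main} also applies to posteriors that are not built for the purpose. Let $\sigma_0$ be known and let $\Lambda$ be any prior on regression functions. Let $\Lambda(\cdot\mid\R)$ be the posterior law of $\vartheta_0$ when $f_0\sim\Lambda$. Write $Q_{f_0}$ for $Q$ to show its dependence on $f_0$.

\begin{corollary}\label{cor:prior}
Suppose that, for one sequence of optimizers and estimators $(\tilde q,\tilde\sigma)$, the hypotheses of Theorem \ref{th:main}{\rm(ii)} hold at $\Lambda$-almost every $f_0$, with $K$ allowed to depend on $f_0$. Then
\[
\int\E_{f_0}\big\|\Lambda(\cdot\mid\R)-Q_{f_0}\big\|_{\TV}\,d\Lambda(f_0)\to0 .
\]
In particular, the frequentist coverage at $f_0$ of any $(1-\gamma)$-credible region of $\Lambda(\cdot\mid\R)$ tends to $1-\gamma$ in $L_1(\Lambda)$.
\end{corollary}

The average of the coverage over $\Lambda$ is always $1-\gamma$. The corollary says that the coverage is also asymptotically constant in $f_0$, which is false for nonparametric credible sets in general \cite{cox,freedman}. If $\Lambda$ is stationary, such as a periodic Gaussian process, the function that the optimizer faces is a draw from $\Lambda$ plus an independent intercept. When all observations are taken under the offset, the corollary then concerns the posterior that a Bayesian optimizer with this prior already maintains.

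\section{Optimizers with small regret}\label{sec:opt}
We now take $N=n$ and replace (C1)--(C3) by a single requirement on the speed of convergence. Fix $p\in(3,4]$ and put
\[
D_t=\Big(\frac1t\sum_{s=1}^t\|X_s-\mu_0\|^p\Big)^{1/p}.
\]
The regret at time $s$ is of the order $\|X_s-\mu_0\|^2$, so the scale $D_n\asymp n^{-1/4}$ corresponds to a cumulative regret of order $\sqrt n$. We use
\[
\tilde q(z)=-z^T\tilde Hz/2,\qquad\rho=n^{-1/5},\qquad\tilde\sigma^2=n^{-1}\sum_{t\le n}(y_t-\bar y)^2 .
\]
None of these depends on $\alpha$.

In part (b) below, the early part of the optimizer's own path plays the role of a first stage. Let $\mathcal I$ be the set of integers in $[n^{1/8},n^{1/4}]$, and let $\chi(\xi)=(1+\|\xi\|^2)^{-3}$. Let $\hat H$ be a minimizer, over symmetric matrices $A$, of
\begin{equation}\label{eq:Hhat}
\sum_{t\in\mathcal I}\chi\big(t^{1/4}(x_t-\bar x)\big)\Big\{\bar y-y_t-\tfrac12(x_t-\bar x)^TA(x_t-\bar x)\Big\}^2 .
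\end{equation}

\begin{theorem}\label{th:opt}
Under Assumptions 1--3, all conclusions of Theorem \ref{th:main} hold in each of the following cases.
\begin{itemize}
\item[\rm(a)] $\kappa\ge n^{-1/5}$, $D_n=O_P(n^{-1/4+c})$ for every $c>0$, and $\|\tilde H-H\|=O_P(n^{-c_0})$ for some $c_0>0$.
\item[\rm(b)] $\kappa\ge n^{-1/40}$, $D_{t_n}=O_P(t_n^{-1/4})$ for every sequence $1\le t_n\le n$, and $\tilde H=\hat H$.
\end{itemize}
In case {\rm(b)}, $\|\hat H-H\|=O_P((\log n)^{-1/2})$, and the posterior contracts at the rate $n^{-1/4}$ for $\mu$ and $n^{-1/2}$ for $M$.
\end{theorem}

No lower bound on exploration is assumed. The proof derives one for the slope and, in case (b), also for the curvature. It also shows that $D_n=o_P(n^{-1/4})$ is impossible, so (b) concerns the optimizers that are rate optimal for this criterion. For $p<4$ the hypothesis on $D_t$ in (b) holds whenever $\E_0\|X_t-\mu_0\|^4\le C/t$. The hypothesis on $D_n$ in (a) follows from the basic inequality used to analyse Gaussian process upper confidence bound methods; see Lemma \ref{lem:ucb}.

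\begin{remark}\label{rem:pilot}
The estimator $\tilde H$ in (a) needs only an initial design whose size is an arbitrarily small power of $n$. Take a grid of mesh $h$ with $\lceil h^{-6}\rceil$ replicates at each point, which uses $O(h^{-d-6})$ observations. The averages have uniform error $O_P(h^3\sqrt{\log(1/h)})$. By Assumptions 2 and 3, the best grid point is within $O_P(h)$ of the mode. Second differences at that point estimate $H$ with error $O_P(h^\beta+h\sqrt{\log(1/h)})$. The grid may itself be observed under the offset. If it uses at most $n^{1-p/4}$ observations, it does not affect the hypothesis on $D_n$.
\end{remark}

\section{The price of omitting the offset}\label{sec:lower}
The conditions on the design do not give coverage by themselves, even when the shape and the optimizer are known. Let $d=1$ and $\sigma_0=1$. On $[0,1]$ put $f_{\mu,M}(x)=M-(x-\mu)^2/2$, and let $f_0=f_{1/2,0}$.

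\begin{theorem}\label{th:lower}
Let $L_n\to\infty$ with $L_n\le n^{1/20}$. There is an optimizer which, when run for $n$ steps without an offset, satisfies
\[
\max_{t\le n}|X_t-\mu_0|=O_P(L_n^{1/2}n^{-1/4}),\qquad\lambda=(1+o_P(1))\sqrt n\log L_n,
\]
and for which the following hold.
\begin{itemize}
\item[\rm(i)] The equal-tailed credible interval for $\mu$ from \eqref{eq:post}, with $\tilde q(z)=-z^2/2$, $\tilde\sigma=1$ and $\rho=n^{-1/5}$, has coverage tending to zero at $f_0$.
\item[\rm(ii)] Let $\mathcal C_n$ be any confidence set for $\mu$ with coverage at least $1-\gamma$ at all $f_{\mu,M}$ with $|\mu-1/2|\le1/4$ and $|M|\le1$. Then
\[
\liminf_{n\to\infty}P_0\Big\{\operatorname{diam}\mathcal C_n\ge\tfrac12\sqrt{(\log L_n)/\lambda}\Big\}\ge1-2\gamma .
\]
\end{itemize}
\end{theorem}

With $\alpha=3$ and $\eta=0$, this design satisfies (C1), (C3) and the part of (C2) that concerns $\rho$. For $L_n=n^{1/20}$, honest sets must exceed the width $\lambda^{-1/2}$ of Theorem \ref{th:main} by a factor of order $\sqrt{\log n}$. By Lemma \ref{lem:noise}, that factor also suffices in this family. For $L_n=n^{o(1)}$ the design satisfies the hypothesis on $D_n$ in Theorem \ref{th:opt}(a), and the necessary inflation still diverges. The construction adapts the inconsistency example in \cite{lw} and is related to the lower bound of \cite{kdlmw}.

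\section{Conclusion and future works}\label{sec:conclude}
Under a hidden shift of the origin, validating credible sets for the mode and maximum reduces to checking that the optimizer has converged fast enough. Without the shift, inference that is valid for all optimizers must in the worst case pay a factor $\sqrt{\log n}$.

The results have four limitations. First, coverage is an average over the offset, so the offset must stay concealed until sampling has stopped. Second, the errors are Gaussian. For other error laws, \eqref{eq:oracle} would involve their likelihood, and we make no claim about least squares. Third, (C1) excludes designs in which distant points carry a non-negligible share of the information. Extensive global exploration should be done in a first stage, before the offset is drawn. Fourth, the convergence of the optimizer is an input. We do not establish it for particular methods beyond Lemma \ref{lem:ucb}.

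It would be useful to know whether a localized random deformation of the domain can remove the third limitation. Degenerate peaks are also of interest, since \eqref{eq:oracle} remains valid there but need not be close to a normal law.

\section{Proofs}\label{sec:proof}
We rescale so that $\sigma_0=1$. Put
\[
z_t=x_t-\nu_0=X_t-\mu_0,\qquad T_k=\sum_{t\le N}\zeta_t^k .
\]
We prove convergence in probability, so we may work on the event that the ratio in \eqref{eq:shape} is bounded by a constant. On this event $\tilde q$ has bounded coefficients. Letting $z\to0$ shows that $\tilde H=-\nabla^2\tilde q(0)$ satisfies $\|\tilde H-H\|\le C\eta$.

Let $g$ be $q$ or $\tilde q$, and put $H_g=-\nabla^2g(0)$. Define $r(v)=(r_t(v))_{t\le N}$ by
\begin{equation}\label{eq:expand}
g(z_t-v)=g(z_t)+g(-v)+v^TH_gz_t+r_t(v).
\end{equation}
Then
\[
r_t(v)=-\int_0^1\!\!\int_0^1z_t^T\{\nabla^2g(sz_t-s'v)+H_g\}v\,ds\,ds',
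\]
and hence
\begin{equation}\label{eq:rem}
|r_t(v)|\le C\|v\|\,\|z_t\|\,(\|z_t\|+\|v\|)^\beta\qquad\text{for }\|v\|\le2 .
\end{equation}
We apply Lemma \ref{lem:noise} with the parameters $v$, an additive constant $a$ and, for $g=\tilde q$, the coefficients of the polynomial. With probability tending to one, it gives
\begin{equation}\label{eq:noise}
|\langle\eps,r(v)+a\mathbf 1\rangle|\le C\sqrt{\log n}\,\big(\|r(v)+a\mathbf 1\|+n^{-1}\big)
\end{equation}
for all $\|v\|\le2$ and all $a$ in a fixed bounded interval. For $\vartheta=(\nu,m)$, let
\[
F_g(\vartheta)=(m+g(x_t-\nu))_{t\le N}
\]
be the vector of fitted values.

\begin{proof}[Proof of Theorem \ref{th:main}]
All bounds below hold with probability tending to one. By (C1) and (C2) we may assume that $\lambda\ge1$ and $\|\bar z\|\le\rho/2$.

\emph{Step 1: expansion of the two densities.}
Let $\Phi$ be the $N\times(d+1)$ matrix with rows $(N^{-1/2},(x_t-\bar x)^TS^{-1/2})$. It is $\R$-measurable, its columns are orthonormal, and $Z=\Phi^T\eps$. Each column is an affine function of $x_t$ with bounded coefficients. Lemma \ref{lem:noise} therefore gives
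\begin{equation}\label{eq:Zcrude}
\|Z\|\le C\sqrt{\log n}.
\end{equation}

For $\vartheta=\vartheta_0+(v,u)$, define
\begin{equation}\label{eq:w}
w=w_g(\vartheta)=\Big(\sqrt N\,\{u+g(-v)+v^TH_g\bar z\},\ \ S^{1/2}H_gv\Big).
\end{equation}
This map is a bijection of $\mathbb R^{d+1}$ with constant Jacobian, and $\|v\|\le C\lambda^{-1/2}\|w\|$. By \eqref{eq:expand},
\begin{equation}\label{eq:fit}
y-F_g(\vartheta)=\eps+e-\Phi w-r(v),\qquad e_t=(q-g)(z_t).
\end{equation}
Up to a term that does not depend on $\vartheta$, the quantity $-\frac12\|y-F_g(\vartheta)\|^2$ thus equals
\[
-\tfrac12\|w-Z\|^2+\Delta_g,\qquad
\Delta_g=\langle\eps,r\rangle-\langle\Phi w,r\rangle-\tfrac12\|r\|^2+\langle e,\Phi w+r\rangle .
\]

On $\mathcal B$ we have $\|v\|\le2\rho$, so \eqref{eq:rem} gives
\begin{equation}\label{eq:rnorm}
\|r(v)\|\le C\omega_n\|w\| .
\end{equation}
The last term of $\Delta_g$ vanishes for $g=q$. To bound it for $g=\tilde q$, put $s_n=(T_2/N)^{1/2}$. We have $\|\bar z\|\le s_n$. Since $\lambda\le T_2$, we also have $N^{-1/2}\le\lambda^{-1/2}s_n$. Hence
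\[
|(\Phi w)_t+r_t|\le C\lambda^{-1/2}(\zeta_t+s_n)\|w\|,\qquad|e_t|\le C(\eta\zeta_t^2+\zeta_t^\alpha).
\]
Lyapunov's inequality gives $s_nT_k\le T_{k+1}$ for $k\ge1$. Therefore $|\langle e,\Phi w+r\rangle|\le Cb_n\|w\|$. Put $\omega_n'=(\omega_n+n^{-1})\sqrt{\log n}$. Using \eqref{eq:noise} and \eqref{eq:rnorm}, we obtain on $\mathcal B$
\begin{equation}\label{eq:Delta}
|\Delta_q|\le C\omega_n'(1+\|w\|)^2,\qquad|\Delta_{\tilde q}|\le C(\omega_n'+b_n)(1+\|w\|)^2 .
\end{equation}

We next check the supports. Since $\lambda\le N$, relations \eqref{eq:Zcrude} and \eqref{eq:w} show that $\|w-Z\|\le\sqrt{\log n}$ implies
\[
\|v\|+|u|\le C\sqrt{(\log n)/\lambda}=o_P(\min(\kappa,\rho)).
\]
For $c>0$, the distance from $\vartheta_0$ to the boundary of $\Theta$ is at least $c\kappa$ with probability at least $1-(d+1)c$. Hence
\begin{equation}\label{eq:support}
\{\vartheta:\|w_g(\vartheta)-Z\|\le\sqrt{\log n}\}\subset\Theta\cap\mathcal B .
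\end{equation}

\emph{Step 2: the conditional law.}
The set $\mathcal B$ is $\R$-measurable, so $\E_0Q(\mathcal B^c)=P_0(\|\bar z\|>\rho)\to0$. By (C1), \eqref{eq:Zcrude} and \eqref{eq:Delta},
\[
|\Delta_q|\le o_P(1)(1+\|w-Z\|^2)\quad\text{on }\mathcal B.
\]
Let $\Gamma_g$ be the law of $\vartheta$ under which $w_g(\vartheta)\sim\N(Z,I)$. Lemma \ref{lem:gauss}, together with \eqref{eq:oracle} and \eqref{eq:support}, gives
\begin{equation}\label{eq:QG}
\|Q-\Gamma_q\|_{\TV}=o_P(1).
\end{equation}
By \eqref{eq:w}, this proves the statement about the $\nu$-marginal.

Draw $\vartheta'$ from $Q$, independently of $\vartheta_0$ given $\R$. Then $(\R,\vartheta')$ and $(\R,\vartheta_0)$ have the same law. Hence $Z=\Phi^T\{y-F_q(\vartheta_0)\}$ has the same law as
\[
\Phi^T\{y-F_q(\vartheta')\}=Z-w_q(\vartheta')-\Phi^Tr(\nu'-\nu_0),
\]
where we used \eqref{eq:fit}. By \eqref{eq:QG}, $Z-w_q(\vartheta')$ converges in law to $\N(0,I)$. By \eqref{eq:Zcrude} and \eqref{eq:rnorm}, the last term is $O_P(\omega_n\sqrt{\log n})=o_P(1)$. This proves (i), and in particular $Z=O_P(1)$.

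\emph{Step 3: the posterior.}
We now use $Z=O_P(1)$, (C3) and \eqref{eq:Delta}. Up to a constant, the logarithm of \eqref{eq:post} on $\mathcal B$ differs from $-\|w-Z\|^2/2$ by at most $o_P(1)(1+\|w-Z\|^2)$, where $w=w_{\tilde q}$. Lemma \ref{lem:gauss} gives
\[
\|\Pi(\cdot\mid\R)-\Gamma_{\tilde q}\|_{\TV}=o_P(1).
\]

It remains to compare $\Gamma_q$ with $\Gamma_{\tilde q}$. From $T_k\ge Ns_n^k$ for $k\ge2$ and $\lambda\le Ns_n^2$, we get
\begin{equation}\label{eq:blow}
b_n\ge\sqrt N(\eta s_n^2+s_n^\alpha).
\end{equation}
Note also that $s_n\ge\lambda^{-1/2}$. The last $d$ coordinates of $w_{\tilde q}$ are those of $w_q$ multiplied by $A=S^{1/2}\tilde HH^{-1}S^{-1/2}$, and
\[
\|A-I\|\le C\eta\sqrt{T_2/\lambda}\le C\eta\sqrt Ns_n^2\le Cb_n .
\]
Since $Z=O_P(1)$, the two $v$-marginals merge in total variation, and $\|v\|=O_P(s_n)$ under both. Given $v$, the coordinate $u$ is normal with variance $1/N$ under both laws. The difference of the means, in units of the standard deviation, is
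\[
\sqrt N\,\big|(\tilde q-q)(-v)+v^T(\tilde H-H)\bar z\big|=O_P\big(\sqrt N(\eta s_n^2+s_n^\alpha)\big),
\]
which is $o_P(1)$ by \eqref{eq:blow}. Thus $\|\Gamma_q-\Gamma_{\tilde q}\|_{\TV}=o_P(1)$.

Combining this with \eqref{eq:QG} proves the first claim of (ii), because total variation distances are bounded. The second claim follows because the conditional coverage equals $Q(\mathcal C)$.
\end{proof}

We record a consequence of Step 3 and \eqref{eq:w}. A posterior draw satisfies
\begin{equation}\label{eq:rates}
\|\nu-\nu_0\|=O_P(\lambda^{-1/2}),\qquad|m-m_0|=O_P\big(N^{-1/2}+\lambda^{-1}+\lambda^{-1/2}\|\bar z\|\big).
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:fast}]
Put $\theta_n=\delta_nn^{1/(2\alpha)}\to0$ and $h=n^{-1/(2\alpha)}\theta_n^{-1/(\alpha-2)}$. Then $h\le n^{-1/(4\alpha)}$ and $h^{-2\alpha}=o(n)$.

The first stage repeats the zooming step of \cite{bgz}. Suppose that we have a centre within $O_P(l)$ of $\mu_0$. Place around it a grid of mesh $l$ and fixed size, large enough to determine polynomials of degree less than $\alpha$. Take $\lceil l^{-2\alpha}\rceil$ replicates at each point and fit such a polynomial by least squares. The averages differ by $O_P(l^\alpha)$ from the Taylor polynomial of $f_0$ at $\mu_0$. By rescaling, the derivatives of order $j$ of the fit at $\mu_0$ have error $O_P(l^{\alpha-j})$. Hence the critical point of the fit nearest to the centre is within $O_P(l^{\alpha-1})$ of $\mu_0$.

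Start with $l=h^{1/(d+6)}$ and the best point of the grid in Remark \ref{rem:pilot} with that mesh. After each step, move the centre to the critical point and replace $l$ by $\max(l^{\alpha-1},h)$. After a bounded number of steps and $O(h^{-2\alpha})$ observations, we have a fit with $l=h$.

Let $\tilde q$ be this fit, recentred at its critical point and with its value there subtracted. Its coefficients of degree $j\ge2$ have error $O_P(h^{\alpha-j})$. Since
\[
h^{\alpha-j}\|z\|^j\le h^{\alpha-2}\|z\|^2+\|z\|^\alpha\qquad(2\le j<\alpha),
\]
relation \eqref{eq:shape} holds with $\eta=h^{\alpha-2}$. The replicates give a consistent $\tilde\sigma$.

In the second stage, $\lambda^{-1/2}=O_P((\sqrt n\delta_n)^{-1})=O_P(\delta_n)$, so $\max_t\zeta_t=O_P(\delta_n)$. Therefore
\[
\omega_n=O_P(\rho^\beta),\qquad b_n=O_P\big(\sqrt n(\eta\delta_n^2+\delta_n^\alpha)\big)=O_P(\theta_n+\theta_n^\alpha),
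\]
and (C1)--(C3) hold. Finally, $\lambda\le N\max_t\|z_t\|^2$ gives $n/N=O_P(1)$, so the rates follow from \eqref{eq:rates}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:prior}]
Under the joint law with $f_0\sim\Lambda$, we have $\Lambda(\cdot\mid\R)=\E(Q_{f_0}\mid\R)$. The posterior $\Pi(\cdot\mid\R)$ is $\R$-measurable. By convexity,
\[
\E\|\Lambda(\cdot\mid\R)-\Pi(\cdot\mid\R)\|_{\TV}\le\E\|Q_{f_0}-\Pi(\cdot\mid\R)\|_{\TV}.
\]
The right side tends to zero by Theorem \ref{th:main} and bounded convergence. The triangle inequality completes the proof.
\end{proof}

The proof of Theorem \ref{th:opt} uses the next lemma. It says that the average design point cannot be closer to the mode than the collected information allows.

\begin{lemma}\label{lem:info}
Let $\epsilon_n=o(\kappa)$ be positive and deterministic. Suppose that $\|\bar z\|=O_P(\epsilon_n)$ and
\[
\epsilon_n^2\log n\sum_{t\le N}\|z_t\|^2(\|z_t\|+\epsilon_n)^{2\beta}=o_P(1).
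\]
Then $\lambda^{-1/2}=O_P(\epsilon_n)$.
\end{lemma}

\begin{proof}
Fix $A>0$ and an integer $L\ge1$, and put $\epsilon=A\epsilon_n$. Choose an $\R$-measurable unit vector $v_*$ such that $Hv_*$ is an eigenvector of $S$ with eigenvalue $\lambda$. For an integer $j$, define
\[
\Psi_j(\nu,m)=(\nu+3j\epsilon v_*,m'),
\]
where $m'$ is chosen to leave the average of the coordinates of $F_q$ unchanged. Since $m'-m$ depends on $\nu$ but not on $m$, the map $\Psi_j$ preserves Lebesgue measure.

Let $\pi$ be the density of $Q$, and define the $\R$-measurable sets
\[
G_\pm=\big\{\vartheta:\ \|\nu-\bar x\|\le\epsilon,\ \ \pi(\Psi_{\pm j}\vartheta)\ge\pi(\vartheta)/3\ \text{ for }j=1,\dotsc,L\big\}.
\]
The sets $\Psi_jG_+$, $1\le j\le L$, are disjoint, and each has $Q$-mass at least $Q(G_+)/3$. Hence $Q(G_+)\le3/L$. The same holds for $G_-$, so
\begin{equation}\label{eq:G}
P_0(\vartheta_0\in G_+\cup G_-)\le6/L .
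\end{equation}

By \eqref{eq:expand},
\[
F_q(\Psi_j\vartheta_0)-F_q(\vartheta_0)=jV+r^{(j)},\qquad V_t=3\epsilon v_*^TH(x_t-\bar x),
\]
where $r^{(j)}$ is $r(3j\epsilon v_*)$ minus its average. We have $\|V\|\le C_1\epsilon\sqrt\lambda$ for a constant $C_1$. For $|j|\le L$, the hypothesis together with \eqref{eq:rem} and \eqref{eq:noise} gives $\|r^{(j)}\|=o_P(1)$ and $\langle\eps,r^{(j)}\rangle=o_P(1)$. Also $\Psi_j\vartheta_0-\vartheta_0=O(\epsilon_n)=o(\kappa)$, so $\Psi_j\vartheta_0\in\Theta$ with probability tending to one. On the event $\{C_1L\epsilon\sqrt\lambda\le1\}$ we therefore have
\[
\log\frac{\pi(\Psi_j\vartheta_0)}{\pi(\vartheta_0)}\ge j\langle\eps,V\rangle-\frac12-o_P(1).
\]
The first term on the right is nonnegative either for all positive $j$ or for all negative $j$. If in addition $\|\bar z\|\le\epsilon$, then $\vartheta_0\in G_+\cup G_-$, outside an event of vanishing probability. By \eqref{eq:G},
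\[
P_0\big(\lambda^{-1/2}\ge C_1LA\epsilon_n\big)\le P_0(\|\bar z\|>A\epsilon_n)+6/L+o(1).
\]
Taking $A$ and $L$ large completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:opt}]
\emph{Step 1: conditions {\rm(C1)--(C3)}.}
We may lower $\alpha$ so that $\alpha+1\le p$, since this only changes constants. Then $\beta=\alpha-2$ and $2+2\beta\le p$. By Taylor's theorem, \eqref{eq:shape} holds whenever $\|\tilde H-H\|=O_P(\eta)$.

Put $\epsilon_n=n^{-1/4+c}$, with $c>0$ sufficiently small in case (a) and $c=0$ in case (b). Then $\sum_t\|z_t\|^k=O_P(n\epsilon_n^k)$ for $0<k\le p$. Since $n\epsilon_n^{4+2\beta}\log n\to0$, Lemma \ref{lem:info} gives $\lambda^{-1/2}=O_P(\epsilon_n)$. It follows that $T_k=O_P(n\epsilon_n^k)$ for $0<k\le p$, and
\[
\omega_n^2=O_P\big(n^{4c-2\beta/5}\big),\qquad b_n=O_P\big(n^{4c}(\eta+\epsilon_n^\beta)\big).
\]
Thus (C1) and (C2) hold. The estimator $\tilde\sigma$ is consistent because $n^{-1}\sum_tq(z_t)^2=o_P(1)$. In case (a), (C3) follows when $4c<c_0$ and $c$ is small. In case (b), (C3) follows once we show that $\|\hat H-H\|=O_P((\log n)^{-1/2})$, and the rates then follow from \eqref{eq:rates}.

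The same argument excludes $D_n=O_P(\epsilon_n)$ with $\epsilon_n=o(n^{-1/4})$, because $\lambda^{-1/2}=O_P(\epsilon_n)$ would then contradict $\lambda\le nD_n^2$.

\emph{Step 2: the normal equations in case {\rm(b)}.}
Identify symmetric matrices isometrically with vectors in $\mathbb R^k$, where $k=d(d+1)/2$. Put
\[
\psi(\xi)=\xi\xi^T/2,\qquad\xi_t=t^{1/4}z_t,\qquad\hat\xi_t=t^{1/4}(x_t-\bar x).
\]
Then $\max_{t\in\mathcal I}\|\hat\xi_t-\xi_t\|=O_P(n^{-3/16})$. The normal equations of \eqref{eq:Hhat} are
\[
J(\hat H-H)=\sum_{t\in\mathcal I}t^{-1/2}(\chi\psi)(\hat\xi_t)\,(a_t-\eps_t),\qquad
J=\sum_{t\in\mathcal I}t^{-1}(\chi\psi\psi^T)(\hat\xi_t),
\]
where $a_t=\bar y-m_0-q(z_t)-\frac12(x_t-\bar x)^TH(x_t-\bar x)$. We have $\bar y-m_0=O_P(n^{-1/2})$. By Taylor's theorem, uniformly in $t\in\mathcal I$,
\[
|a_t|\le t^{-1/2}(1+\|\hat\xi_t\|)^3\,O_P\big(n^{-3/8}+n^{-\beta/32}+n^{-3/16}\big).
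\]
The function $(1+\|\xi\|)^3(\chi\psi)(\xi)$ is bounded, so the terms $a_t$ contribute $o_P(1)$.

The function $\chi\psi$ is also Lipschitz. Replacing $\hat\xi_t$ by $\xi_t$ in the noise term thus costs $O_P(n^{-3/16}n^{1/8})=o_P(1)$. The resulting sum is a martingale in the filtration that includes the offset, and its variance is $O(\log n)$. Hence $J(\hat H-H)=O_P(\sqrt{\log n})$. It remains to show that
\begin{equation}\label{eq:J}
(\log n)/\lambda_{\min}(J)=O_P(1).
\end{equation}

\emph{Step 3: the optimizer reveals the curvature.}
Draw $k$ times from $\mathcal I$ with probabilities proportional to $1/t$, independently of each other and of the experiment. Order them as $\tau_1\le\dots\le\tau_k$. Then $\tau_{i+1}/\tau_i\to\infty$ in probability.

The proportion of $s\in[t,2t)$ with $\|\xi_s\|>L$ is at most $CL^{-p}t^{p/4}D_{2t}^p$. By the hypothesis of (b), its expectation tends to zero as $L\to\infty$, uniformly over $t\in\mathcal I$ and large $n$. Averaging over dyadic blocks shows that $(\xi_{\tau_1},\dotsc,\xi_{\tau_k})$ is tight. We claim that each of its weak limit points is absolutely continuous.

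Condition on the times, and write $t=\tau_i$. Let $\bar x_{t-1}$ and $S_{t-1}$ be computed from the first $t-1$ proposals. For $j<i$,
\[
\xi_{\tau_j}=\tau_j^{1/4}(x_{\tau_j}-\bar x_{t-1})+O_P\big((\tau_j/\tau_i)^{1/4}\big).
\]
The earlier vectors are therefore $\R_{t-1}$-measurable up to $o_P(1)$.

Since $\kappa\ge t^{-1/5}$, Step 1 verifies (C1) and (C2) for the horizon $t-1$, along any sequence $t\in\mathcal I$. The proposal $x_t$ is $\R_{t-1}$-measurable. By Theorem \ref{th:main}(i), the conditional law of $\xi_t=t^{1/4}(x_t-\nu_0)$ given $\R_{t-1}$ is within $o_P(1)$ in total variation of a normal law with covariance $\sqrt t\,(HS_{t-1}H)^{-1}$. The supremum of this normal density is $O_P(1)$, because $\operatorname{tr}S_{t-1}\le tD_{t-1}^2=O_P(\sqrt t)$.

Let $\mathcal L_i$ be the law of the first $i$ vectors in a weak limit. We have shown that for each $c>0$ there is $L<\infty$ such that
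\[
\int\varphi\,d\mathcal L_i\le c+L\int\varphi\,d(\mathcal L_{i-1}\otimes\mathrm{Leb})
\]
for all continuous, compactly supported $\varphi$ with values in $[0,1]$. By regularity of the measures, the inequality extends to indicators of Borel sets. Thus $\mathcal L_i\ll\mathcal L_{i-1}\otimes\mathrm{Leb}$, and the claim follows by induction on $i$.

Rank one matrices span the symmetric matrices. Hence $\det(\psi(\xi^1),\dotsc,\psi(\xi^k))$ is a nonzero polynomial, and its zero set is Lebesgue null. By the claim, the variable
\[
W=\prod_{i=1}^k\chi(\xi_{\tau_i})\cdot\det\big(\psi(\xi_{\tau_1}),\dotsc,\psi(\xi_{\tau_k})\big)^2
\]
satisfies $1/W=O_P(1)$. Let $\bar W$ be its average over the random times. Since $P(\bar W<c/2)\le2P(W<c)$ for all $c>0$, we also have $1/\bar W=O_P(1)$.

By the Cauchy--Binet formula, $\bar W/k!$ is the determinant of
\[
\bar J=\Big(\sum_{t\in\mathcal I}t^{-1}\Big)^{-1}\sum_{t\in\mathcal I}t^{-1}(\chi\psi\psi^T)(\xi_t).
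\]
This matrix is bounded, so $1/\lambda_{\min}(\bar J)=O_P(1)$. The function $\chi\psi\psi^T$ is Lipschitz, so $J=(\sum_{t\in\mathcal I}t^{-1})(\bar J+o_P(1))$. As $\sum_{t\in\mathcal I}t^{-1}\asymp\log n$, this proves \eqref{eq:J}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Put $k=n/L_n$, $b=n^{-1/4}$ and $W_t=Y_t-f_0(X_t)$. Define the optimizer by
\[
A_t=\sum_{s\le t}\frac{W_s}{k+s},\qquad X_{t+1}=\frac12-\frac{A_t}{b},\qquad t\ge0 .
\]
Under $P_0$ the $W_t$ are i.i.d.\ $\N(0,1)$. Doob's inequality gives $\max_t|A_t|=O_P(k^{-1/2})$, which is the stated bound on the design. We do the calculation with the quadratics extended to the whole line. Projecting the proposals onto $[0,1]$ changes the data with vanishing probability under both laws considered below.

Let $P_1$ be the law under which the regression function is
\[
f_0(x)+a+b(x-1/2),\qquad a\sim\N(0,1/k).
\]
This function is $f_{\mu,M}$ with $\mu=1/2+b$ and $M=a+b^2/2$. Under $P_1$,
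\[
W_{t+1}=a-A_t+\eps_{t+1}.
\]
By induction, the conditional law of $a$ given $W_1,\dotsc,W_t$ is $\N(A_t,1/(k+t))$. The variables $W_{t+1}$ are therefore independent, with laws $\N(0,1+1/(k+t))$. The Kullback--Leibler divergence between the two laws of the data is $O(\sum_t(k+t)^{-2})=O(1/k)$, so these laws merge in total variation.

Under $P_1$ the variables $V_t=a-A_t$ are jointly normal and centred, with covariances $1/(k+\max(s,t))$. Moreover,
\[
b^2\lambda=\sum_{t=0}^{n-1}V_t^2-n\bar V^2 .
\]
The first term has mean $\log L_n+O(1)$ and variance $2\sum_{t<n}(2t+1)(k+t)^{-2}=O(\log L_n)$. The second has mean at most $2$. Hence $b^2\lambda/\log L_n\to1$ in probability under $P_1$, and therefore also under $P_0$.

For (ii), the set $\mathcal C_n$ contains $1/2$ with $P_0$-probability at least $1-\gamma$. It contains $1/2+b$ with $P_1$-probability at least $1-\gamma-o(1)$. It thus contains both points with $P_0$-probability at least $1-2\gamma-o(1)$. Since $b=(1+o_P(1))\sqrt{(\log L_n)/\lambda}$, the claim follows.

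For (i), the posterior of $\mu$ is $\N(1/2+\hat b,1/\lambda)$ restricted to $|\mu-\bar X|\le\rho$, where $\hat b$ is the least squares slope of $W_t$ on $X_t$. Under $P_1$,
\[
\lambda(\hat b-b)=\frac1b\Big(\sum_{t=0}^{n-1}V_t\eps_{t+1}-\bar V\sum_{t=1}^n\eps_t\Big)=O_P\big(b^{-1}\sqrt{\log L_n}\big),
\]
because the first sum is a martingale given $a$. Thus $\hat b=b+O_P(\lambda^{-1/2})$ under $P_1$, and hence under $P_0$. The restriction is negligible, since $L_n^{1/2}n^{-1/4}=o(\rho)$. The posterior is therefore centred $(1+o_P(1))\sqrt{\log L_n}$ standard deviations away from $\mu_0$, which proves (i).
\end{proof}

\section{Appendix}\label{sec:appendix}
The first two lemmas are standard. We keep $\sigma_0=1$.

\begin{lemma}\label{lem:noise}
Let $\{\varphi_\tau\}$ be functions on $[0,1]^d$ indexed by a fixed bounded subset of a Euclidean space. They may depend on $\R_0$ and on the offset. Suppose that $\|\varphi_\tau\|_\infty\le C$ and $\|\varphi_\tau-\varphi_{\tau'}\|_\infty\le C\|\tau-\tau'\|$. Put $V_\tau=\sum_{t\le N}\varphi_\tau(x_t)^2$. Then there is a constant $C'$ such that, with probability tending to one,
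\[
\Big|\sum_{t\le N}\eps_t\varphi_\tau(x_t)\Big|\le C'\sqrt{\log n}\,\big(V_\tau^{1/2}+n^{-1}\big)\qquad\text{for all }\tau .
\]
\end{lemma}

\begin{proof}
For fixed $\tau$ and $\theta$, optional stopping shows that
\[
\exp\Big\{\theta\sum_{t\le N}\eps_t\varphi_\tau(x_t)-\theta^2V_\tau/2\Big\}
\]
has mean one. Let $\tau$ range over an $n^{-3}$-net, and let $\theta=\pm2^j\sqrt{\log n}$ with $n^{-1}\le2^j\le2n$. There are polynomially many such pairs. By Markov's inequality, all the exponents are at most $C''\log n$ with probability tending to one.

Choosing $2^{-j}$ within a factor of two of $V_\tau^{1/2}+n^{-1}$ proves the claim on the net. It extends to all $\tau$ by the Lipschitz property, since $\sum_{t\le n}|\eps_t|\le n^2$ with probability tending to one.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $\pi_n$ be a density proportional to $\exp\{-\|x\|^2/2+\Delta_n(x)\}$ on a set containing $\{\|x\|\le R_n\}$, and zero elsewhere. Suppose that $R_n\to\infty$ and that $|\Delta_n(x)|\le c_n(1+\|x\|^2)$ on this set, where $c_n\to0$. Then $\pi_n$ converges to $\N(0,I)$ in total variation.
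\end{lemma}

\begin{proof}
The unnormalized densities converge pointwise to $e^{-\|x\|^2/2}$ and are eventually bounded by $e^{1-\|x\|^2/4}$. Dominated convergence gives convergence in $L_1$, and hence convergence of the normalizing constants.
\end{proof}

The last lemma gives a sufficient condition for the hypothesis on $D_n$ in Theorem \ref{th:opt}(a). The upper confidence bound algorithm satisfies \eqref{eq:ucb} with $a_n\asymp\sqrt{\log n}$, with high probability, when the function it faces is drawn from its prior \cite{skks}. The idea of localizing the information gain comes from Iwazaki \cite{iwazaki}; see also Takeno and Iwazaki \cite{ti}.

\begin{lemma}\label{lem:ucb}
Let $G$ be a centred Gaussian process on $[0,1]^d$ with $\E\|G\|_{2+\beta'}^2<\infty$ for some $\beta'\in(0,1]$. Let $s_t(x)$ be its posterior standard deviation after observations at $x_1,\dotsc,x_t$ with unit error variance. Suppose that $a_n\ge1$ and
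\begin{equation}\label{eq:ucb}
M_0-f_0(X_t)\le a_n\{s_{t-1}(x_t)+1/t\},\qquad t=1,\dotsc,n .
\end{equation}
Then $\sum_{t\le n}\|X_t-\mu_0\|^4\le Ca_n^{2+d/\beta'}\log n$ for $n\ge2$.
\end{lemma}

\begin{proof}
Put $T=\sum_{t\le n}\|z_t\|^4$, and let $\Sigma$ be the covariance matrix of $(G(x_t))_{t\le n}$. The $s_t$ are bounded, and
\[
\sum_{t\le n}\log\{1+s_{t-1}(x_t)^2\}=\log\det(I+\Sigma).
\]
Assumption 3 and \eqref{eq:ucb} therefore give $T\le Ca_n^2\{1+\log\det(I+\Sigma)\}$.

Partition $[0,1]^d$ into $O(h^{-d})$ cubes of side at most $h\le1$. In each cube, expand $G$ to second order at the point nearest to $\nu_0$. The polynomial part has a covariance matrix $\Sigma_1$ of rank $O(h^{-d})$ and trace $O(n)$. The remainder at $x_t$ has variance at most $Ch^{2\beta'}\|z_t\|^4$; let $\Sigma_2$ be the covariance matrix of the remainders. Since $\Sigma\le2\Sigma_1+2\Sigma_2$,
\[
\log\det(I+\Sigma)\le\log\det(I+2\Sigma_1)+2\operatorname{tr}\Sigma_2\le Ch^{-d}\log n+Ch^{2\beta'}T .
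\]
Take $h^{2\beta'}$ to be a sufficiently small multiple of $a_n^{-2}$, and solve for $T$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{aps} Abbasi-Yadkori, Y., P\'al, D. and Szepesv\'ari, C. (2011). Improved algorithms for linear stochastic bandits. \emph{Adv. Neural Inf. Process. Syst.} 24.
\bibitem{agt} Akhavan, A., Gogolashvili, D. and Tsybakov, A. B. (2024). Estimating the minimizer and the minimum value of a regression function under passive design. \emph{J. Mach. Learn. Res.} 25.
\bibitem{bgz} Belitser, E., Ghosal, S. and van Zanten, H. (2012). Optimal two-stage procedures for estimating location and size of the maximum of a multivariate regression function. \emph{Ann. Statist.} 40, 2850--2876.
\bibitem{chen} Chen, H. (1988). Lower rate of convergence for locating a maximum of a function. \emph{Ann. Statist.} 16, 1330--1334.
\bibitem{ca} Chen, J. and Andrews, I. (2023). Optimal conditional inference in adaptive experiments. arXiv:2309.12162.
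\bibitem{cox} Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. \emph{Ann. Statist.} 21, 903--923.
\bibitem{ftw} Fan, W., Tan, K. and Wei, Y. (2025). Statistical inference under adaptive sampling with LinUCB. arXiv:2512.00222.
\bibitem{fisher} Fisher, R. A. (1934). Two new properties of mathematical likelihood. \emph{Proc. Roy. Soc. A} 144, 285--307.
\bibitem{freedman} Freedman, D. (1999). On the Bernstein--von Mises theorem with infinite-dimensional parameters. \emph{Ann. Statist.} 27, 1119--1140.
\bibitem{han} Han, Q. (2026). Thompson sampling: precise arm-pull dynamics and adaptive inference. arXiv:2601.21131.
\bibitem{iwazaki} Iwazaki, S. (2025). Improved regret bounds for Gaussian process upper confidence bound in Bayesian optimization. arXiv:2506.01393.
\bibitem{kdlmw} Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M. J. (2025). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.
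\bibitem{kw} Kiefer, J. and Wolfowitz, J. (1952). Stochastic estimation of the maximum of a regression function. \emph{Ann. Math. Statist.} 23, 462--466.
\bibitem{kr} Klein, J. R. and Roodman, A. (2005). Blind analysis in nuclear and particle physics. \emph{Annu. Rev. Nucl. Part. Sci.} 55, 141--163.
\bibitem{lw} Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 154--166.
\bibitem{pitman} Pitman, E. J. G. (1939). The estimation of the location and scale parameters of a continuous population of any given form. \emph{Biometrika} 30, 391--421.
\bibitem{pt} Polyak, B. T. and Tsybakov, A. B. (1990). Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Probl. Inf. Transm.} 26, 126--133.
\bibitem{rs} Robbins, H. and Siegmund, D. (1974). Sequential tests involving two populations. \emph{J. Amer. Statist. Assoc.} 69, 132--139.
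\bibitem{skks} Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. \emph{Proc. 27th Int. Conf. Mach. Learn.}
\bibitem{ti} Takeno, S. and Iwazaki, S. (2026). On regret bounds of Thompson sampling for Bayesian optimization. arXiv:2603.09276.
\bibitem{tt} Tian, X. and Taylor, J. (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46, 679--710.
\bibitem{tw} Tuo, R. and Wang, W. (2020). Uncertainty quantification for Bayesian optimization. arXiv:2002.01569.
\bibitem{woodroofe} Woodroofe, M. (1989). Very weak expansions for sequentially designed experiments: linear models. \emph{Ann. Statist.} 17, 1087--1102.
\bibitem{yg} Yoo, W. W. and Ghosal, S. (2019). Bayesian mode and maximum estimation and accelerated rates of contraction. \emph{Bernoulli} 25, 2330--2358. arXiv:1608.03913.
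\end{thebibliography}
\end{document}
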